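\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\p}{\partial}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\co}{\operatorname{co}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{conseq}{Consequence}[section]

\begin{document}

AMS 49J52, 90C22, 14P10

\vspace{1cm}

\begin{center}
{\bf Second-order subdifferentials of maxima of quadratic forms.\\
A strict hierarchy of convex formulas}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1cm}

The lower second-order Frechet subdifferential at zero is studied for a
maximum of finitely many quadratic forms. Such a function has a
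second-order exhauster consisting of one polytope. Let $m\ge2$ and
$n\ge(m+1)^2(m+2)/2$. It is proved that the subdifferential of
$\max(\|y^0\|^2,\dots,\|y^m\|^2)$, $y^i\in\R^n$, cannot be obtained from
the subdifferentials of maxima of $m$ quadratic forms, in any numbers of
variables, by finitely many products, closed affine images, affine
preimages, closed conic hulls and polars. It is not a limit of such
formulas of bounded size either. No constraint qualification is assumed.
As a consequence, the nonempty closed convex semialgebraic sets are
exhausted by an infinite strictly increasing chain of classes, the lowest
of which consists of the closed spectrahedral shadows.

\vspace{0.5cm}

\section{Introduction}

A quadratic form is identified with its symmetric matrix. We write
$A(y)=\langle Ay,y\rangle$ and $A(y,y')=\langle Ay,y'\rangle$. The
notation $A\preceq B$ means that $B-A$ is positive semidefinite.

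The lower second-order Frechet subdifferential $\p^2_-f(0)$, also called
the subjet \cite{ioffepenot}, consists of the pairs $[v,B]$ for which
$$
f(y)\ge f(0)+\langle v,y\rangle+\tfrac12B(y)+o(\|y\|^2).
$$
Let $h=\max(A_1,\dots,A_m)$, where the $A_i$ are quadratic forms. For
$f=h/2$ we have
$$
\p^2_-f(0)=\{0\}\times J(h),\qquad
J(h)=\{B \mid B(y)\le h(y)\ \ \forall y\}.
$$

V.F. Demyanov introduced exhausters in \cite{demyanov}. By a formula of
V.A. Roshchina, the first-order Frechet subdifferential is the
intersection of the sets of an upper exhauster \cite{demrosh}.
I.M. Prudnikov defined exhausters of the second order and stated the same
formula for them \cite[Theorem 3.1]{prudnikov}. The function $h/2$ has an
exhauster with the single set $\{0\}\times\co\{A_1,\dots,A_m\}$, so in
this case the formula reads $J(h)=\co\{A_1,\dots,A_m\}$.

This equality needs a correction, because $J(h)$ is unbounded. The natural
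corrected version is
\begin{equation}\label{yuan}
J(h)=\co\{A_1,\dots,A_m\}+\{B \mid B\preceq0\}.
\end{equation}
For $m=2$ it is the lemma of Y. Yuan \cite{yuan}. For more forms it is
known only under additional assumptions; see \cite{haeser}, \cite{ai}. It
fails for the three forms $\mathrm{Re}(e^{2\pi ij/3}z^2)$ on $\CC=\R^2$:
they have zero trace, while $I/2\in J(h)$.

Our problem is to find out how far a formula of this kind can be repaired.
We allow the usual operations of convex analysis and auxiliary variables.
We also regard the sets $J(h)$ as already known for all maxima of fewer
forms.

\begin{defi}
An $m$-formula is a finite expression. Its initial terms are sets $J(h)$,
where each $h$ is a maximum of at most $m$ quadratic forms in any number
of variables. Its operations are

1) the Cartesian product of two sets,

2) the closure of the image under an affine map,

3) the preimage under an affine map, if it is nonempty,

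4) the closed conic hull,

5) the polar $S^\circ=\{\xi \mid \langle\xi,z\rangle\le1\ \forall z\in S\}$.

\noindent The size of the formula is the number of its operations plus the
total number of variables of the functions $h$ in its initial terms. The
class of the values of all $m$-formulas is denoted by $\mathcal D_m$.
\end{defi}

These operations give nonempty finite intersections, closures of Minkowski
sums and closed convex hulls of finite unions. They also give the closure
of any nonempty set $\{z \mid \exists w:\ \pi_t(z,w)\in S_t,\ t=1,\dots,T\}$
with affine $\pi_t$ and $S_t\in\mathcal D_m$, strictly feasible or not.

\begin{thm}\label{main}
Let $m\ge2$, $n\ge(m+1)^2(m+2)/2$ and
$$
\varphi(y^0,\dots,y^m)=\max_{0\le i\le m}\|y^i\|^2,\qquad y^i\in\R^n.
$$
Then $J(\varphi)\notin\mathcal D_m$. Moreover, if the values of a sequence
of $m$-formulas converge to $J(\varphi)$ in the sense of Kuratowski, then
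the sizes of these formulas tend to infinity.
\end{thm}

Recall that a spectrahedral shadow is a linear image of the solution set
of a linear matrix inequality.

\begin{conseq}\label{chain}
We have
$\mathcal D_1=\mathcal D_2\subsetneq\mathcal D_3\subsetneq\mathcal D_4\subsetneq\dots$
The class $\mathcal D_1$ consists of the nonempty closed spectrahedral
shadows. The union of the classes consists of all nonempty closed convex
semialgebraic sets.
\end{conseq}

The closest earlier result is due to C. Scheiderer \cite{scheiderer}, who
found closed convex semialgebraic sets outside $\mathcal D_1$.
M. Bodirsky, M. Kummer and A. Thom \cite{bkt} proved that the copositive
cones of order at least five are such sets, and M. Nishijima
\cite{nishijima} extended this to symmetric cones. H. Fawzi \cite{fawzi1}
and G. Averkov \cite{averkov} found a hierarchy inside $\mathcal D_1$,
according to the order of the matrix inequalities.

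We take from \cite{gpt} the use of factorizations of slack functions. From
\cite{scheiderer} and \cite{fawzi2} we take the study of a factorization
near a generic point. The obstruction in these two papers is that some
polynomial is not a sum of squares. This obstruction does not apply to
$m$-formulas with $m\ge3$. We replace it by a condition on the third
derivatives along complex directions (Section 4). Closures and limits
require estimates that do not depend on the coefficients of the forms.
They are obtained in Section 3.

We use the standard properties of semialgebraic sets \cite{bcr}: the
Tarski--Seidenberg theorem, semialgebraic choice, dimension and generic
smoothness.

\section{Slack functions of the $m$-formulas}

For a nonempty closed convex set $S$, let $S^+$ be the cone of affine
functions that are nonnegative on $S$. The slack function of $S$ is
$(z,\ell)\mapsto\ell(z)$ on $S\times S^+$. We need the Farkas lemma for
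arbitrary systems: if $S=\{z \mid \ell_\iota(z)\ge0\ \forall\iota\}$ is
nonempty, then $S^+$ is the closed convex cone generated by $1$ and the
affine functions $\ell_\iota$.

\begin{defi}
Fix $m\ge1$. A function $k$ on a product of two sets is called elementary
of dimension $\nu$ if, possibly after interchanging its arguments,
$$
k(x,a)=f_a(y_x),\qquad q(y_x)=0,\qquad
f_a(y)\ge-\rho_a\|q(y)\|\quad\forall y\in\R^\nu .
$$
Here $y_x\in\R^\nu$, $\rho_a\ge0$, the $f_a$ are quadratic forms, and
$q=(q_1,\dots,q_{m-1})$ is one system of quadratic forms (empty if $m=1$).

The index $\ind_mk$ is the least $\nu$ such that the restriction of $k$ to
every product of finite sets is a limit of sums of $\nu$ elementary
functions of dimension $\nu$. It is infinite if there is no such $\nu$.
The index $\ind_mS$ of a set is that of its slack function.
\end{defi}

The index is subadditive. It does not increase if we interchange the
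arguments, substitute for each argument separately, or multiply by a
nonnegative function of one argument. A nonnegative function of one
argument has index at most one.

\begin{lem}\label{index}
a) If $h$ is a maximum of at most $m$ quadratic forms on $\R^n$, then
$\ind_mJ(h)$ is bounded in terms of $m$ and $n$.

b) The index of the result of each operation 1)--5) is at most one plus
the sum of the indices of its operands.

c) If $S_j\to S\ne\emptyset$ in the sense of Kuratowski and
$\ind_mS_j\le\nu$, then $\ind_mS\le\nu$.
\end{lem}

{\bf Proof.} a) Repeating forms, we write $h=\max(A_1,\dots,A_m)$. By the
Farkas lemma and Caratheodory's theorem, every element of $J(h)^+$ is a
limit of functions $B\mapsto c+\sum_l(h(y_l)-B(y_l))$ with $c\ge0$ and at
most $n^2+1$ terms in the sum. So it is enough to show that $h(y)-B(y)$ is
an elementary function of $y$ and $B$. For $(y,w)\in\R^{n+m}$ put
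$$
\tilde A_i=A_i(y)+w_i^2,\qquad q_i=\tilde A_i-\tilde A_m,\qquad
f_B=\tilde A_m-B(y).
$$
Then $f_B+\|q\|\ge\max_i\tilde A_i-B\ge0$. For $w_i=\sqrt{h(y)-A_i(y)}$ we
have $q=0$ and $f_B=h(y)-B(y)$.

b) An element of $(S_1\times S_2)^+$ is a sum of elements of $S_1^+$ and
$S_2^+$. For an image we use $\ell(\pi z)=(\ell\circ\pi)(z)$, where
$\ell\circ\pi\in S^+$, and pass to the limit. For a preimage we use the
same identity: by the Farkas lemma the functions $\ell\circ\pi$,
$\ell\in S^+$, are dense in $(\pi^{-1}S)^+$.

An affine function that is nonnegative on the conic hull is $c+\ell$, with
$c\ge0$ and a linear $\ell\in S^+$. Its value at $tz$ is $c+t\ell(z)$.
Finally, the functions $\xi\mapsto c+t(1-\langle\xi,z\rangle)$ with
$c,t\ge0$, $z\in S$, are dense in $(S^\circ)^+$, and
$1-\langle\xi,\cdot\rangle\in S^+$ for $\xi\in S^\circ$.

c) The support functions of $S_j$ epi-converge to that of $S$
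\cite[Corollary 11.35]{rw}. Hence every element of $S^+$ is a limit of
elements of $S_j^+$, just as every point of $S$ is a limit of points of
$S_j$. The lemma is proved. $\Box$

\section{Construction of norms adapted to a system of quadratic forms}

Let $G_1,\dots,G_m$ be quadratic forms on $\R^n$ and
$G_\la=\sum\la_iG_i$. We say that the system $G$ is \emph{regular} at $y$ if
\begin{equation}\label{reg}
\|G_\la\|^2\le\|G_\la y\|^2+\|\la\|^2\qquad\forall\la\in\R^m,
\end{equation}
where the operator norm stands on the left. Every system becomes regular
at a given point after a linear change of variables. The point of the next
lemma is that these changes can be taken from a family with $m(m+1)/2$
parameters, however large $n$ is. The matrix equation used in the proof is
known from free probability \cite{hfs}.

\begin{lem}\label{norms}
Let $\eta>0$. There is a semialgebraic map $\Sigma\mapsto H(\Sigma)$ from
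positive definite $m\times m$ matrices to positive definite $n\times n$
matrices with the following property. For every $y$ with
$\eta\|y\|^2\le1$ there is $\Sigma$ such that, for $H=H(\Sigma)$, the
system $H^{-1/2}G_iH^{-1/2}$ is regular at $H^{1/2}y$ and
$\|H^{1/2}y\|^2\le m+1$.
\end{lem}

{\bf Proof.} Put $G'_l=\sum_i(\Sigma^{-1/2})_{li}G_i$ and
$\Phi(X)=\sum_lG'_lXG'_l$. Consider the equation
\begin{equation}\label{dyson}
H=\eta I+\Phi(H^{-1}),\qquad H\succ0.
\end{equation}
Its right side maps the compact convex set
$\{\eta I\preceq H\preceq\eta I+\Phi(I)/\eta\}$ into itself. By Brouwer's
theorem there is a solution, and every solution lies in this set.

Let $H,H'$ be two solutions, and let $t\ge1$ be the least number with
$H\preceq tH'$ and $H'\preceq tH$. Then $H^{-1}\preceq tH'^{-1}$, so
(\ref{dyson}) gives $H\preceq tH'-(t-1)\eta I$. The same holds with
$H,H'$ interchanged. By minimality $t=1$. Thus the solution $H(\Sigma)$ is
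unique, and hence semialgebraic. It is continuous by uniqueness and the
bounds above.

Let $\Gamma(\Sigma)$ be the Gram matrix of the vectors
$H(\Sigma)^{-1/2}G_iy$, and $\Gamma_0$ that of the vectors $G_iy$. The map
$\Sigma\mapsto I+\Gamma(\Sigma)$ sends
$\{I\preceq\Sigma\preceq I+\Gamma_0/\eta\}$ continuously into itself. Take
a fixed point $\Sigma=I+\Gamma$. From (\ref{dyson}),
$$
H(y)=\eta\|y\|^2+\operatorname{tr}(\Sigma^{-1}\Gamma)\le1+m .
$$
Further, $G_\la=\sum_l(\Sigma^{1/2}\la)_lG'_l$. By the Cauchy--Schwarz
inequality and (\ref{dyson}),
$$
\|H^{-1/2}G_\la\xi\|^2\le\Sigma(\la)\sum_l\|H^{-1/2}G'_l\xi\|^2
\le\Sigma(\la)\,\|H^{1/2}\xi\|^2\qquad\forall\xi .
$$
Since $\Sigma(\la)=\|\la\|^2+\|H^{-1/2}G_\la y\|^2$, this is (\ref{reg})
for the new system. The lemma is proved. $\Box$

\medskip

We shall use the following inequality of Bernstein type
(compare \cite{ry}). Let $\psi=\sum a_j\tau^j$ be holomorphic in the unit
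disc and take no value more than $k$ times. Then
\begin{equation}\label{bern}
\max_{|\tau|\le1/2}|\psi''(\tau)|\le C(k)\sup_{-1<\tau<1}|\psi(\tau)| .
\end{equation}
Indeed, Cartwright's theorem \cite[Theorem 2.3]{hayman} states that
$|\psi(\tau)|\le A(k)\mu(1-|\tau|)^{-2k}$, where
$\mu=\max_{j\le k}|a_j|$. So the functions with $\mu=1$ form a locally
bounded family. None of their limits vanishes identically, and hence none
vanishes on $[-1/2,1/2]$. This gives (\ref{bern}).

The next lemma is an approximate Lagrange multiplier rule. Its constant
does not depend on the coefficients of the forms.

\begin{lem}\label{mult}
Let the system $G=(q_1,\dots,q_{m-1},f_*)$ be regular at $y$, with
$q(y)=0$ and $f_*(y)\le C_0$. Let $0\le\delta\le1$, and let $f$ be a
quadratic form such that
\begin{equation}\label{dom}
-\delta\le f(z)\le f_*(z)+1\qquad\mbox{whenever }\|q(z)\|\le1.
\end{equation}
Let $V$ be the linear span of the vectors $q_jy$. Then
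$$
\dist(fy,V)^2\le C\,(f(y)+\delta),
$$
where $C$ depends only on $m$ and $C_0$.
\end{lem}

{\bf Proof.} For $(\xi,w)\in\R^n\times\R^m$ put
$L(\xi,w)=(\langle G_iy,\xi\rangle+w_i)_{i=1}^m$, and let $\Sigma=LL^T$.
Condition (\ref{reg}) says that $\|G_\la\|^2\le\Sigma(\la)$. Hence the
vector $\Sigma^{-1/2}G(\xi,\xi')$ has norm at most $\|\xi\|\|\xi'\|$ for
real $\xi,\xi'$, and at most $2\|\xi\|\|\xi'\|$ for complex ones.

Take complex vectors $e\in\ker L$ and $c\in\CC^m$ of norm at most $0.1$.
Consider the equation for $b\in\CC^m$
\begin{equation}\label{fix}
b=c-\tfrac12\Sigma^{-1/2}G(\xi),\qquad\mbox{where }
(\xi,w)=e+L^T\Sigma^{-1/2}b .
\end{equation}
The map $L^T\Sigma^{-1/2}$ is an isometry. So for $\|b\|\le0.2$ we have
$\|(\xi,w)\|\le0.3$, and the right side has norm at most $0.19$ and
Lipschitz constant at most $0.6$. Therefore (\ref{fix}) has a unique
solution in this ball. It is holomorphic in $e,c$ and real for real $e,c$.
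Since $L(\xi,w)=\Sigma^{1/2}b$, it satisfies
\begin{equation}\label{value}
G(y+\xi)=G(y)+2\Sigma^{1/2}c-2w,\qquad\|2w\|\le0.6 .
\end{equation}

First take $e=0$ and $c=-t\Sigma^{-1/2}e_m$, where $e_m$ is the last basis
vector and $t=0.1/\|\Sigma^{-1/2}e_m\|$. Then $\|q(y+\xi)\|\le1$, and
(\ref{dom}), (\ref{value}) give $-2\le f_*(y+\xi)\le C_0-2t+1$. Thus $t$
is bounded, and
\begin{equation}\label{star}
\dist(f_*y,V)^2\le\min_{\la_m=1}\Sigma(\la)=\|\Sigma^{-1/2}e_m\|^{-2}
=100t^2\le C .
\end{equation}

Now take $c=0$ and $e=\tau e_0$, $|\tau|<0.1$, where $e_0=(\xi_0,w_0)$ is
a real unit vector of $\ker L$. Put $\psi(\tau)=f(y+\xi(\tau))+\delta$.
Since $b(\tau)=O(\tau^2)$, we have $\psi'(0)=2\langle fy,\xi_0\rangle$.
For real $\tau$, (\ref{dom}) and (\ref{value}) give
$0\le\psi(\tau)\le C_0+3$.

Suppose that $\psi$ is not constant. Each root of $\psi(\tau)=\rm const$
gives an isolated solution $(\tau,b(\tau))$ of this equation together with
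(\ref{fix}). These are $m+1$ equations of degree at most two in
$\CC^{m+1}$. By Bezout's theorem $\psi$ takes no value more than $2^{m+1}$
times. So in any case (\ref{bern}) gives $|\psi''|\le C$ on
$[-0.05,0.05]$. As $\psi\ge0$ there, Taylor's formula gives
$|\psi'(0)|\le\psi(0)/\tau+C\tau$ for $0<\tau\le0.05$. Minimizing over
$\tau$ and using $\psi(0)\le C_0+3$, we get $\psi'(0)^2\le C\psi(0)$.

We have bounded the projection of $(fy,0)$ on $\ker L$. The orthogonal
complement of $\ker L$ consists of the vectors $(G_\la y,\la)$. Hence for
some $\la$
$$
\|fy-G_\la y\|^2+\|\la\|^2\le C(f(y)+\delta).
$$
Finally, $\dist(fy,V)\le\|fy-G_\la y\|+|\la_m|\dist(f_*y,V)$, and we apply
(\ref{star}). The lemma is proved. $\Box$

\section{Theorem on the growth of the index}

Let $U=[0,1]^N$. We need the Puiseux theorem with parameters
\cite{pawlucki} in the following form.

\begin{lem}\label{puiseux}
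Let $\chi(\eps,x)$ be a bounded semialgebraic function on
$(0,\eps_0)\times U$. Every interior point of $U$ outside some proper
algebraic subset has a ball around it on which $\chi(\eps,\cdot)$ is
smooth for all small $\eps$ and converges uniformly, with each of its
derivatives, as $\eps\to0$.
\end{lem}

{\bf Proof.} There is a polynomial $\Delta(\eps,x)\not\equiv0$ off whose
zeros $\chi$ is a continuous root of a polynomial with nonvanishing
leading coefficient and discriminant. Write $\Delta=\eps^j\Delta_1$ with
$\Delta_1(0,\cdot)\not\equiv0$. If $\Delta_1(0,a)\ne0$, then near $(0,a)$
the complex roots branch only along $\eps=0$. So for some integer $l$ the
function $\chi(\tau^l,x)$ is meromorphic there, with poles only on
$\tau=0$. It is bounded for real $x$ and $\tau>0$, and hence holomorphic.
$\Box$

\medskip

Let $p\ge0$ be a polynomial of degree four on $\R^N$, and let $p_4$ be its
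homogeneous part of degree four. We consider two conditions.

\medskip

(P1) $p(0)>0$, $p$ is not the square of a polynomial, and every polynomial
$g$ with $0\le g\le p$ is a constant multiple of $p$.

(P2) There is $\kappa>0$ with the following property. For every subspace
$W\subset\R^N$ of codimension at most $m(m+1)/2$, the complexification of
$W$ contains an $m$-dimensional complex subspace on which
$\|\nabla p_4(d)\|\ge\kappa\|d\|^3$.

\medskip

By (P1), a polynomial $\gamma$ with $\gamma^2\le Cp$ is zero.

\begin{thm}\label{growth}
Let $m\ge1$, and let $p$ satisfy (P1) and (P2). Let $Y:U\to\R^n$ be a
continuous semialgebraic map, and let $F_{\eps,a}$ be quadratic forms on
$\R^n$ whose coefficients are polynomials in $(\eps,a)$. Put
$k_\eps(x,a)=F_{\eps,a}(Y(x))$ for $x,a\in U$. Suppose that for every
interior point $a$ of $U$ and every $v\in\R^N$
\begin{equation}\label{blow}
\lim_{\eps\to0}\eps^{-4}k_\eps(a+\eps v,a)
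=\lim_{\eps\to0}\eps^{-4}k_\eps(a,a-\eps v)=p(v).
\end{equation}
Then $\sup_{0<\eps<1}\ind_mk_\eps=\infty$.
\end{thm}

{\bf Proof.} Suppose that $\ind_mk_\eps\le\nu$ for all $\eps$. Put
$\delta=\eps^5$. The objects below depend on $\eps$, which we mostly omit.
Constants and bounds do not depend on $\eps$ unless we say otherwise.

\medskip

{\it Step 1. A semialgebraic factorization.} Given systems
$q^1,\dots,q^{2\nu}$, each of $m-1$ quadratic forms on $\R^\nu$, put
$$
\mathcal Y_t=\{yy^T \mid q^t(y)=0\},\qquad
\mathcal F_t=\{f \mid f(y)\ge-\delta\|q^t(y)\|\ \ \forall y\}.
$$
The trace scalar product is nonnegative on
$\mathcal Y_t\times\mathcal F_t$. Let $C_1$ bound the norms of all
$Y(x)Y(x)^T$ and $F_{\eps,a}$. Call a tuple of symmetric matrices
$r=(r^0,r^1,\dots,r^{2\nu})$ a \emph{row} if $r^0$ is $n\times n$,
$\|r^0\|\le C_1$, $r^t\in\mathcal Y_t$ for $1\le t\le\nu$, and
$r^t\in\mathcal F_t$ for $t>\nu$. Define a \emph{column} in the same way,
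with $\mathcal Y_t$ and $\mathcal F_t$ interchanged. Let $K$ be the
dimension of the space of tuples. We claim the following.

\begin{quote}
For every $\eps$ there are systems $q^t$, rows $r_1,\dots,r_K$ and columns
$c_1,\dots,c_K$ with $|\langle r_i,c_j\rangle|\le\delta$, such that for
every $x\in U$ there are a row $r(x)=\sum\alpha_i(x)r_i$ and a column
$c(x)=\sum\beta_j(x)c_j$ with $|\alpha_i|,|\beta_j|\le1$ and
$$
\|r^0(x)+Y(x)Y(x)^T\|\le\delta,\qquad\|c^0(x)-F_{\eps,x}\|\le\delta .
$$
\end{quote}

Choose a finite set $U_0\subset U$ whose image under
$x\mapsto(Y(x)Y(x)^T,F_{\eps,x})$ is a $\delta$-net in the image of $U$.
On $U_0\times U_0$ approximate $k_\eps$ within $\delta$ by a sum of
elementary functions. Adding zero terms, we may assume that there are
$\nu$ terms for each of the two orders of the arguments. Only finitely
many forms occur. After multiplying each $q^t$ by a large constant, they
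belong to $\mathcal F_t$. We obtain a row and a column for each
$x\in U_0$, with zeroth components $-Y(x)Y(x)^T$ and $F_{\eps,x}$. The
scalar product of any of these rows with any of these columns is at most
$\delta$ in absolute value.

Among the rows choose a basis of their span of maximal volume, and repeat
an element to get $K$ rows. By Cramer's rule all the rows are combinations
of the chosen ones with coefficients in $[-1,1]$. Do the same for the
columns. For arbitrary $x\in U$ use the row and the column of a suitable
point of $U_0$. The claim follows.

The claim is a first-order statement about $\eps$ with a fixed number of
variables. So we can choose $q^t,r_i,c_j$ semialgebraically in $\eps$, and
then $\alpha_i,\beta_j$ semialgebraically in $(\eps,x)$. Put
$k^t(x,a)=\langle r^t(x),c^t(a)\rangle$ for $1\le t\le2\nu$. Since
$|\langle r(x),c(a)\rangle|\le K^2\delta$, we have on $U\times U$
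\begin{equation}\label{sum}
k^t\ge0,\qquad\sum_tk^t=k_\eps+O(\eps^5).
\end{equation}
The functions
\begin{equation}\label{basis}
\langle r^t(x),c_j^t\rangle,\qquad\langle r_i^t,c^t(x)\rangle\qquad(t\ge1)
\end{equation}
are nonnegative, and in the same way their sums over $t$ are bounded. So
they are bounded.

\medskip

{\it Step 2. A complex vector field.} Fix $t\le\nu$. For $t>\nu$ the same
construction is made with rows and columns interchanged. Write $q=q^t$,
$f_j=c_j^t$, $f_*=\sum f_j$ and $r^t(x)=P(x)P(x)^T$, where $P$ is
semialgebraic. Then $q(P(x))=0$, and $f_*(P(x))\le C_0$ by the boundedness
of (\ref{basis}).

For each fixed $\eps$ the map $P$ is bounded. Apply Lemma \ref{norms} to
$G=(q,f_*)$ with $\eta=(1+\sup\|P\|^2)^{-1}$ and $y=P(x)$. Choosing
$\Sigma$ semialgebraically, we obtain matrices $H_x$. The map
$\hat P(x)=H_x^{1/2}P(x)$ satisfies $\|\hat P\|^2\le m+1$.

For a form $f$, let $\omega_f(x)$ be the component of $H_x^{-1/2}fP(x)$
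orthogonal to all the vectors $H_x^{-1/2}q_iP(x)$. It is linear in $f$.
Let $f=\sum\beta_jf_j\in\mathcal F_t$ with $|\beta_j|\le1$. Then
$f_*-f=\sum(1-\beta_j)f_j\ge-2K\delta\|q\|$, so (\ref{dom}) holds for
small $\eps$. Lemma \ref{mult}, applied in the variables $H_x^{1/2}y$,
gives
\begin{equation}\label{omega}
\|\omega_f(x)\|^2\le C\,\bigl(f(P(x))+\eps^5\bigr)\qquad\forall x\in U .
\end{equation}
In particular, the functions $\omega_{f_j}$ are bounded.

Let $E_\eps$ be the set of interior points of $U$ near which $P$ and
$x\mapsto H_x$ are of class $C^3$. It is dense in $U$. For fixed $\eps$
the matrices $H_x$ lie in a semialgebraic set of dimension at most
$m(m+1)/2$. So for $x\in E_\eps$ the kernel $W$ of the differential of
$x\mapsto H_x$ has codimension at most $m(m+1)/2$. Any $m-1$ quadratic
forms on $\CC^m$ have a common nonzero root. By (P2) there is therefore a
vector $d=d(x)$ in the complexification of $W$ such that
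\begin{equation}\label{field}
\|d\|=1,\qquad\|\nabla p_4(d)\|\ge\kappa,\qquad q(P'(x)d)=0 .
\end{equation}
Here and below forms and scalar products are extended to complex vectors
bilinearly. We choose $d$ semialgebraically in $(\eps,x)$ and put $d=0$
outside $E_\eps$.

\medskip

{\it Step 3. Rescaling at a generic point.} Apply Lemma \ref{puiseux} to
the functions (\ref{basis}) and, for all $t$, to the real components of
$\hat P$, $\omega_{f_j}$ and $d$. We obtain an interior point $a$ and a
ball around it on which all these functions converge with their
derivatives. Since $d$ is continuous on this ball and $E_\eps$ is dense,
the ball lies in $E_\eps$ for small $\eps$.

The functions $k^t(\cdot,a)$ and $k^t(a,\cdot)$ are combinations of the
functions (\ref{basis}) with coefficients in $[-1,1]$. So they are bounded
in $C^5$ on the ball. By Taylor's formula, each of the functions
$$
v\mapsto\eps^{-4}k^t(a+\eps v,a),\qquad v\mapsto\eps^{-4}k^t(a,a-\eps v)
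$$
differs from a polynomial of degree at most four by $O(\eps)$ in $C^3$ on
bounded sets. By (\ref{blow}) and (\ref{sum}) they are bounded at every
$v$. Hence along some sequence $\eps\to0$ they all converge in this sense
to nonnegative polynomials. In each of the two groups the limits add up to
$p$. By (P1) they are multiples of $p$. For given $t$ the two functions
coincide at $v=0$, and $p(0)>0$. So both have the same limit $\theta_tp$,
and
\begin{equation}\label{one}
\sum_t\theta_t=1 .
\end{equation}

{\it Step 4. All $\theta_t$ are zero.} Let $t\le\nu$, $f=c^t(a)$,
$\omega=\omega_f$ and $g(x)=f(P(x))=k^t(x,a)$. The function
$\omega=\sum\beta_j(a)\omega_{f_j}$ is bounded in $C^3$ on the ball. So
$\eps^{-2}\omega(a+\eps v)$ differs from a vector polynomial of degree at
most two by $O(\eps)$ in $C^1$ on bounded sets. By (\ref{omega}) these
polynomials have bounded coefficients, and each of their limits $\gamma$
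satisfies $\|\gamma\|^2\le Cp$. By (P1), $\gamma=0$. Thus for every $v$
\begin{equation}\label{small}
\omega(a+\eps v)=o(\eps^2),\qquad\omega'(a+\eps v)=o(\eps).
\end{equation}

Let $\p=\sum_ld_l(x)\,\p/\p x_l$. On the ball we have $q_i(P,P)=0$ and, by
(\ref{field}), $q_i(\p P,\p P)=0$. Applying $\p$ to these identities, we
find in turn
$$
q_i(P,\p P)=0,\quad q_i(P,\p^2P)=0,\quad q_i(\p P,\p^2P)=0,\quad
q_i(P,\p^3P)=0 .
$$
Also $\p H_x=0$, so $\p^j\hat P=H_x^{1/2}\p^jP$. By the definition of
$\omega$ it follows that $f(P,\p^jP)=\langle\omega,\p^j\hat P\rangle$ for
$j=2,3$. Therefore
\begin{align*}
\p^3g&=2f(P,\p^3P)+6f(\p P,\p^2P)
=6\,\p\bigl[f(P,\p^2P)\bigr]-4f(P,\p^3P)\\
&=6\,\p\langle\omega,\p^2\hat P\rangle-4\langle\omega,\p^3\hat P\rangle .
\end{align*}
The maps $\hat P$ and $d$ are bounded in $C^3$. So (\ref{small}) gives
$\p^3g(a+\eps v)=o(\eps)$.

On the other hand, $\p^3g=g'''[d,d,d]+O(\|g'\|+\|g''\|)$. By Step 3,
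$$
\p^3g(a+\eps v)=\eps\,\theta_t\,p'''(v)[d_0,d_0,d_0]+o(\eps),
$$
where $d_0$ is the limit of $d(a)$. Hence
$\theta_t\,p'''(v)[d_0,d_0,d_0]=0$ for all $v$. The gradient of the left
side with respect to $v$ is $6\theta_t\nabla p_4(d_0)$, and
$\|\nabla p_4(d_0)\|\ge\kappa$. So $\theta_t=0$.

For $t>\nu$ the same argument applies to $f=r^t(a)$ and $g(x)=k^t(a,x)$ at
the points $a-\eps v$. Thus all $\theta_t$ vanish, which contradicts
(\ref{one}). The theorem is proved. $\Box$

\section{Construction of the polynomial $p$}

In this section $m\ge3$, $r=m+2$ and $\vartheta=\pi/r$. The coordinates in
$\R^r$ are numbered $0,\dots,r-1$ modulo $r$. Let
$(Ts)_j=s_{j-1}+s_{j+1}$ and
$$
M=(T-2\cos\vartheta\,I)(T-2\cos3\vartheta\,I).
$$
The nonzero entries of $M$ are
$$
M_{jj}=2+4\cos\vartheta\cos3\vartheta>0,\quad
M_{j,j\pm1}=-4\cos\vartheta\cos2\vartheta,\quad M_{j,j\pm2}=1 .
$$
For $r=5$ this is the Horn matrix. The family was studied by R. Hildebrand
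\cite{hildebrand} as a source of extreme copositive matrices. We prove the
properties that we need.

\begin{lem}\label{matrix}
There is a vector $u$ with $u_{-1}=u_0=u_1=0$, with all other coordinates
positive, and with $Mu=e_0$. Moreover, $M(s)\ge0$ for all $s\ge0$.
\end{lem}

{\bf Proof.} For $\phi=\vartheta$ and $\phi=3\vartheta$ put
$g^\phi_j=\sin j\phi/\sin\phi$, $0\le j<r$. Since $r\phi$ is an odd
multiple of $\pi$, we have $(T-2\cos\phi\,I)g^\phi=2e_0$. Hence
$M(g^\vartheta-g^{3\vartheta})=4(\cos\vartheta-\cos3\vartheta)e_0$. Also
$$
g^\vartheta_j-g^{3\vartheta}_j=
\frac{4\sin j\vartheta\,(\sin^2j\vartheta-\sin^2\vartheta)}{\sin3\vartheta}.
$$
So a positive multiple of this vector is the required $u$.

Let $T'$ be obtained from $T$ by changing the sign of the entries
$(0,r-1)$ and $(r-1,0)$. Let $M'$ be the same polynomial in $T'$. The
eigenvalues of $T'$ are $2\cos(2j+1)\vartheta$. None of them lies strictly
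between $2\cos3\vartheta$ and $2\cos\vartheta$, so $M'\succeq0$. If
$s\ge0$ and $s_0=0$, then $M(s)=M'(s)+4s_1s_{r-1}\ge0$. By cyclic symmetry
$M(s)\ge0$ for every $s\ge0$ with a zero coordinate. For arbitrary $s\ge0$
take the largest $t\ge0$ with $s-tu\ge0$. Then
$M(s)=M(s-tu)+2ts_0\ge0$. $\Box$

\medskip

Let $R$ be the matrix $M$ without the row and the column number $0$. The
cyclic shifts $u^i$ of $u$ satisfy $Mu^i=e_i$. So $M$ is invertible, the
$u^i$ form a basis, and the kernel of $R$ is spanned by
$\bar u=(u_1,\dots,u_{m+1})$.

\begin{lem}\label{poly}
Let $l=m(m+3)/2$. The polynomial
$$
p(x)=M(1,\|x_1\|^2,\dots,\|x_{m+1}\|^2),\qquad x_i\in\R^l,
$$
satisfies (P1) and (P2).
\end{lem}

{\bf Proof.} First consider the form $M(\xi^2)$, where $\xi\in\R^r$ and
$\xi^2=(\xi_0^2,\dots,\xi_{r-1}^2)$. For $\alpha,\beta>0$ the vector
$s=\alpha u^i+\beta u^{i+1}$ has zero coordinates exactly at $i$ and
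$i+1$, and $M(s)=\alpha s_i+\beta s_{i+1}=0$. Let $g$ be a quartic form
with $0\le g(\xi)\le M(\xi^2)$. Then $g$ and $\nabla g$ vanish at all
$\xi$ for which $\xi^2$ is such a vector $s$. This set of points is
invariant under changes of signs. So the same vanishing holds for each
component of $g$ with given parities of the exponents. There are three
kinds of components.

A component $c\,\xi_a\xi_b\xi_{a'}\xi_{b'}$ with four distinct indices is
zero. Indeed, since $r\ge5$, we can choose $i$ so that at least three of
its factors are nonzero.

For a component $\xi_a\xi_b\,\ell(\xi^2)$, with $a\ne b$ and $\ell$
linear, we get $\ell(s)=0$ whenever $\{i,i+1\}\ne\{a,b\}$. Each $u^i$
occurs in two consecutive pairs. Hence $\ell(u^i)=0$ for all $i$, and
$\ell=0$.

For the even component $M_1(\xi^2)$ we get $(M_1s)_j=0$ for $j\ne i,i+1$.
Using both pairs that contain $u^i$, we find $M_1u^i\in\R e_i$. So
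$M_1=\Delta M$ with a diagonal matrix $\Delta$. Since $M_1$ is symmetric
and $M_{j,j+1}\ne0$, the matrix $\Delta$ is scalar. Thus $g$ is a multiple
of $M(\xi^2)$.

If $M(\xi^2)=\gamma(\xi)^2$, then a change of signs sends $\gamma$ to
$\pm\gamma$. The sign is plus, because $\gamma(\pm e_0)=\gamma(e_0)\ne0$.
Then $\gamma$ is linear in $\xi^2$ and $M$ has rank one, which is false.

Now let $0\le g\le p$. Then $\deg g\le4$. Restrict $g$ to the span of one
unit vector from each block, and homogenize. We find $g=(g(0)/p(0))\,p$ on
this subspace. Such subspaces cover the whole space, and $p$ is not a
square on them. This proves (P1).

To prove (P2), consider first blocks $x_i\in\CC^m$. We have $p_4=R(s)$,
where $s_i=\langle x_i,x_i\rangle$, and $\nabla_{x_i}p_4=4(Rs)_ix_i$. So
the zeros of $\nabla p_4$ lie in the union of the cones $\{x_i=0\}$ and
$\{s\in\CC\bar u\}$. Each of these cones has codimension $m$. For the last
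one this holds because all fibres of the map $x\mapsto s$ have codimension
$m+1$. Hence some $m$-dimensional subspace $\Lambda$ of $(\CC^m)^{m+1}$
meets the cones only at zero. By compactness,
$\|\nabla p_4(d)\|\ge\kappa\|d\|^3$ on $\Lambda$ for some $\kappa>0$.

A subspace $W$ of $(\R^l)^{m+1}$ of codimension at most $m(m+1)/2$ meets
every block in dimension at least $m$. So there is a blockwise isometric
embedding of $(\R^m)^{m+1}$ into $W$. Its complexification preserves
$\|\nabla p_4\|$, and the image of $\Lambda$ is the required subspace. The
lemma is proved. $\Box$

\section{Proof of the main theorem}

Let $Z=\{y \mid q_1(y)=\dots=q_k(y)=0\}$ for quadratic forms $q_i$. Denote
by $\mathcal P(Z)$ the cone of quadratic forms that are nonnegative on
$Z$. The maximum of $k+1$ forms
$$
h_Z=\max(q_1,\dots,q_k,-q_1-\dots-q_k)
$$
is zero on $Z$ and positive elsewhere. If $F>0$ on $Z\setminus\{0\}$, then
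$-cF\le h_Z$ for small $c>0$ by compactness of the sphere. Hence
\begin{equation}\label{cone}
-\mathcal P(Z)\ \mbox{ is the closed conic hull of }\ J(h_Z).
\end{equation}

\begin{lem}\label{target}
For $m\ge3$ there is a cone $Z$, given by $m$ quadratic equations in
$(m+1)^2(m+2)/2$ variables, with $\ind_m\mathcal P(Z)=\infty$. There is
also a cone $Z$, given by two quadratic equations in six variables, with
$\ind_1\mathcal P(Z)=\infty$.
\end{lem}

{\bf Proof.} It is enough to find data for Theorem \ref{growth} with
$Y(x)\in Z$ and $F_{\eps,a}\in\mathcal P(Z)$. Then all $k_\eps$ are
obtained from the slack function of $\mathcal P(Z)$ by substitution.

Let $m\ge3$. The variables are $y_0\in\R$, the vectors
$y_1,\dots,y_{m+1}\in\R^l$, and the numbers $z_i$, $1\le i\le m+1$,
$i\ne2$. Their number is $(m+1)(l+1)=(m+1)^2(m+2)/2$. The equations of $Z$
are
$$
y_0z_i=\|y_i\|^2+z_i^2\quad(i=1,\,m+1),\qquad
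y_0z_i=\|y_i\|^2-\frac{u_i}{u_2}\|y_2\|^2\quad(3\le i\le m).
$$
For $x\in(\R^l)^{m+1}$ let $Y(x)$ be the point of $Z$ with $y_0=1$, with
$y_i=x_i$ for $2\le i\le m$, and with
$$
y_i=\frac{x_i}{1+\|x_i\|^2},\qquad z_i=\frac{\|x_i\|^2}{1+\|x_i\|^2}
\qquad(i=1,\,m+1).
$$

The multiples of the points $Y(x)$ are dense in $Z$. Indeed, the last
formulas are stereographic projections, so the points $Y(x)$ are dense in
$Z\cap\{y_0=1\}$. At a point of $Z$ with $y_0=0$ we have $y_i=0$, $z_i=0$
for $i=1,m+1$, and $\|y_i\|^2=bu_i$ for $2\le i\le m$, with some $b\ge0$.
As $t\to+0$, this point is a limit of points of $Z$ with $y_0=t$, with the
same $y_1,y_{m+1},z$, and with $\|y_i\|^2=(b+\sqrt t)u_i+tz_i$ for
$2\le i\le m$. Here we put $z_2=0$.

Put $k_\eps(x,a)=M(\eps^2,s_1,\dots,s_{m+1})$, where $s_i=\|x_i-a_i\|^2$
for $2\le i\le m$, and for $i=1,m+1$
\begin{align*}
s_i&=\frac{1+\|a_i\|^2}{1+\|x_i\|^2}\,\|x_i-a_i\|^2\\
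&=(1+\|a_i\|^2)\bigl(z_i-2\langle a_i,y_i\rangle+\|a_i\|^2(1-z_i)\bigr).
\end{align*}
Then $k_\eps\ge0$ by Lemma \ref{matrix}, and (\ref{blow}) holds with the
polynomial of Lemma \ref{poly}. Since $R\bar u=0$,
$$
k_\eps=M_{00}\eps^4+2\eps^2\sum_{i\ge1}M_{0i}s_i
+R\Bigl(s-\frac{s_2}{u_2}\,\bar u\Bigr).
$$
Each $s_i$ has degree at most two in the coordinates of $Y(x)$, and each
$s_i-s_2u_i/u_2$ is affine in them. So $k_\eps(x,a)=F_{\eps,a}(Y(x))$ for
all $x$, where $F_{\eps,a}$ is a quadratic form with coefficients
polynomial in $(\eps,a)$. By density, $F_{\eps,a}\in\mathcal P(Z)$.

For the second statement we use the form
$x^2y^2+y^2z^2+z^2x^2+w^4-4xyzw$. M.D. Choi and T.Y. Lam \cite{choilam}
proved that it spans an extreme ray of the cone of nonnegative quartic
forms and is not a sum of squares. So
$$
p(x)=x_1^2x_2^2+x_1^2+x_2^2+(x_3+1)^4-4x_1x_2(x_3+1)
$$
satisfies (P1). It satisfies (P2) with $m=1$. Indeed, every plane in
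$\R^3$ contains a unit vector with $x_1=x_2$, and the gradient of
$x_1^2x_2^2+x_3^4$ does not vanish on the circle of such vectors.

Take $Z=\{y_0z_1=y_1y_2,\ y_0z_2=y_3^2\}$, $Y(x)=(1,x,x_1x_2,x_3^2)$ and
$k_\eps(x,a)=\eps^4p((x-a)/\eps)$. With $\xi=x-a+\eps e_3$,
$w_1=\xi_1\xi_2$ and $w_2=\xi_3^2$ we have
$$
k_\eps=w_1^2+w_2^2+\eps^2(\xi_1^2+\xi_2^2)-4\eps w_1\xi_3 .
$$
Here $\xi_i,w_i$ are linear forms in $Y(x)$, and this defines
$F_{\eps,a}$. It is nonnegative on $Z\cap\{y_0\ne0\}$, because $p\ge0$. On
$Z\cap\{y_0=0\}$ we have $\xi_3=y_3=0$, so it is nonnegative there too.
The lemma is proved. $\Box$

\medskip

{\bf Proof of Theorem \ref{main}.} Suppose that $J(\varphi)$ is a limit of
values of $m$-formulas of bounded size. Put $m'=m$ for $m\ge3$ and $m'=1$
for $m=2$. By Yuan's lemma (\ref{yuan}), $2$-formulas of bounded size can
be replaced by $1$-formulas of bounded size. So Lemma \ref{index} gives
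$\ind_{m'}J(\varphi)<\infty$.

Take the corresponding cone $Z\subset\R^{n'}$, $n'\le n$, from Lemma
\ref{target}, and write $h_Z=\max(A_0,\dots,A_m)$. Choose $c$ with all
$A_i+cI\succ0$, and linear maps $L_i:\R^{n'}\to\R^n$ with
$L_i^TL_i=A_i+cI$. The map $L=(L_0,\dots,L_m)$ is injective, and
$\varphi(Ly)=h_Z(y)+c\|y\|^2$.

Let a form on the image of $L$ be strictly less than $\varphi$ at all
nonzero points of this image. Extend it arbitrarily and subtract a large
multiple of the squared distance to the image. By compactness of the
sphere we obtain an element of $J(\varphi)$. Hence $J(h_Z)$ is the closure
of $\{L^TBL-cI \mid B\in J(\varphi)\}$. By (\ref{cone}) and Lemma
\ref{index}, $\ind_{m'}\mathcal P(Z)<\infty$. This contradicts Lemma
\ref{target}. The theorem is proved. $\Box$

\medskip

{\bf Proof of Consequence \ref{chain}.} The equality
$\mathcal D_1=\mathcal D_2$ follows from Yuan's lemma, and the strict
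inclusions follow from Theorem \ref{main}. The set $J(0)$ is the cone of
negative semidefinite matrices, and spectrahedral shadows are preserved by
operations 1)--5) (see \cite{scheiderer}). This identifies $\mathcal D_1$.

The value of every formula is closed, convex and semialgebraic.
Conversely, let $S$ be a nonempty set of this kind. Let $\Xi$ be the
intersection of $S^+$ with the unit ball in the space of coefficients.
Then $S=\{z \mid \ell(z)\ge0\ \forall\ell\in\Xi\}$. By the finiteness
theorem \cite[Theorem 2.7.2]{bcr}, $\Xi$ is a finite union of compact sets
$\Xi'$, each given by polynomial inequalities $g_i\ge0$.

Introduce new variables for the monomials, for the roots $\sqrt{g_i}$, and
one more that makes the sum of squares of all variables constant. Then
$\Xi'$ is a projection of a subset of a sphere given by quadratic
equations. Homogenizing with a variable $y_0$, we get a cone $Z$ that has
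no nonzero points with $y_0=0$. The condition that $\ell(z)\ge0$ for all
$\ell\in\Xi'$ says that the quadratic form $y_0\,\ell(z)$ belongs to
$\mathcal P(Z)$. This form depends affinely on $z$. By (\ref{cone}), $S$
is the value of an $m$-formula for some $m$. $\Box$

\begin{rem}
Changing signs, we obtain the same results for the upper second-order
Frechet subdifferential of a minimum of quadratic forms, that is, for the
lower exhausters of \cite[Theorem 4.1]{prudnikov}.
\end{rem}

\section{Conclusion}

In the first order, the subdifferential of a maximum of linear functions
is the convex hull of the subdifferentials of these functions. In the
second order, Yuan's lemma reduces two quadratic forms to one. It has been
proved that no later step of this kind exists for operations 1)--5). For
each $m\ge2$, no finite formula in these operations reduces $m+1$ forms to
$m$ in all dimensions, and formulas of bounded size cannot do so with
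arbitrary accuracy.

In particular, polytopes and the cone of semidefinite matrices belong to
$\mathcal D_1$. Therefore, already for three forms, the intersection
formula of \cite{prudnikov} cannot be repaired by applying finitely many
of these operations to the polytope of the exhauster and this cone.

The bound on $n$ in Theorem \ref{main} is not claimed to be the smallest
possible. No explicit rate is given for the growth of the size of the
approximating formulas.

\end{document}
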